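\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\newcommand{\hu}{\hat{u}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\norm}[1]{\lVert #1\rVert}

\begin{document}
\begin{frontmatter}

\title{BiLO for Unknown Initial Conditions: Convergence in One Dimension and Divergence in Higher Dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Bilevel Local Operator learning (BiLO) infers an unknown function $f$ in a partial differential equation by passing only the value $z=f(x)$ to the solution network. The resulting update is not the gradient of the data loss, even when the lower level is solved exactly. We ask whether it nevertheless recovers the initial condition of a semilinear heat equation from the final state. The answer depends on the dimension. On an interval, the update converges locally for every smooth reaction term, every final time before blow-up, and every ground truth with an absolutely convergent sine series. No source condition is needed, nor is the tangential cone condition, which we show fails for the Fisher--KPP equation. With noisy data and a gradient penalty, the error has the optimal logarithmic order. The misfit falls below $\eta$ within $O(\eta^{-1})$ steps, whereas exact gradient descent can require order $\eta^{-2}$ steps. In contrast, on every smooth bounded domain of dimension at least two there is a linear equation for which the update diverges exponentially at every learning rate. The convergence and divergence theorems also hold for the nonlinear Van Cittert iteration.
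\end{abstract}

\end{frontmatter}

\section{Introduction}

Recovering the past state of a diffusing and reacting quantity from one later snapshot is a basic inverse problem for partial differential equations (PDEs). It arises in pollutant source identification and in image deblurring \cite{carasso}. It is severely ill-posed, because diffusion damps the $k$-th Fourier mode by a factor $e^{-Tk^2}$.

Zhang, Miles, Xie and Lowengrub \cite{bilo} introduced Bilevel Local Operator learning (BiLO) for PDE inverse problems. For finitely many parameters, they prove that an exact lower-level solution gives the exact upper-level gradient. For an unknown function $f$ they introduce an auxiliary variable $z=f(x)$, and they report good reconstructions, including one of the initial condition of a one-dimensional heat equation. Their theorems do not cover this extension. One auxiliary variable carries one directional derivative of the solution map, while the gradient involves infinitely many. In this paper we study why the method can find an initial condition with so little information, and when it fails.

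\subsection{Related work}

The \textbf{theory of BiLO} in \cite{bilo,bbilo} bounds the error in the gradient, and in the posterior distribution, caused by an inexact lower level. The parameter is finite-dimensional, and convergence of the iterates is not addressed.

The \textbf{Adjoint Method} combined with gradient descent is the nonlinear Landweber iteration. Its standard local convergence theorem assumes the tangential cone condition and gives $O(\delta^{-2})$ steps at noise level $\delta$ \cite{hns}. A different hypothesis, range invariance, makes the forward map linear after a change of variables. Kaltenbacher \cite{kaltenbacher} uses it to analyze variational and Newton-type methods, if necessary in an enlarged parameter space. Our factorization \eqref{eq:normal} combines the structures behind these two hypotheses, and we prove it rather than assume it.

The \textbf{Van Cittert Iteration} \cite{vancittert} subtracts a multiple of the misfit directly from the unknown. For linear self-adjoint backward parabolic problems, its convergence follows from the spectral theorem \cite{kozlov}. Carasso \cite{carasso} used it in computations for nonlinear parabolic equations. We know of no convergence proof for general reaction terms.

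\textbf{Modified Backward Equations} give another route. Examples are the quasi-boundary value method \cite{denche,trong} and spectral truncation \cite{khoa}. They need no good initial guess, but they solve a regularized backward problem instead of iterating the forward solver. For semilinear subdiffusion, which is only mildly ill-posed, a quasi-boundary value method is analyzed for small final times in \cite{wyz}.

\textbf{Oscillation Theory} is the source of our one-dimensional result. The number of sign changes of a solution of a scalar linear parabolic equation cannot increase \cite{matano,angenent}. Chow, Lu and Mallet-Paret \cite{clm1,clm2} built on this a Floquet theory that diagonalizes such equations. Lemmas~\ref{lem:factor} and~\ref{lem:positive} are versions of their ideas, proved here in the form we need. Our counterexample exploits the failure, in higher dimensions, of the path-crossing argument of Karlin and McGregor \cite{km}.

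\subsection*{Main Contributions}
\begin{itemize}
\item We identify the BiLO update for an initial condition as a weighted Van Cittert iteration.
\item We prove that on an interval it converges locally for every semilinear heat equation. There is no source condition, and no smallness assumption on the reaction term, the final time or the ground truth. To our knowledge, no such theorem was available for BiLO, the Van Cittert iteration or the Landweber iteration.
\item We prove convergence for noisy data, both with early stopping and with the gradient penalty of \cite{bilo}. With the penalty, the rate is of optimal order.
\item We show that exact gradient descent can need the square of the number of steps that BiLO needs to reach a given misfit.
\item We show that the convergence theorem is false on every smooth bounded domain of dimension at least two, for every final time.
\end{itemize}

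Section~\ref{s:method} derives the update and summarizes the results. Section~\ref{s:examples} applies them to three equations, and Section~\ref{s:conclusion} concludes. Precise statements and proofs are in the Appendices.

\section{Method}
\label{s:method}

\subsection{Inferring an initial condition with an auxiliary variable}

Let $\Omega\subset\mathbb{R}^d$ be a smooth bounded domain, and let $u_f$ solve
\begin{equation}\label{eq:pde}
\begin{cases}
u_t=\Delta u+F(x,t,u) & \text{in }\Omega\times(0,T],\\
u=0 & \text{on }\partial\Omega\times(0,T],\\
u(\cdot,0)=f.
\end{cases}
\end{equation}
We assume that $F$ is smooth and that $F_u$ and $F_{uu}$ are bounded. In the convergence theorems the bounds cost no generality: the iterates stay uniformly close to the ground truth $f^*$, so any smooth $F$ can be cut off for large $|u|$, provided $u_{f^*}$ is bounded. Write $S(f)=u_f(\cdot,T)$. Given data $\hu\approx S(f^*)$ and a weight $w\ge0$, the upper-level objective is
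\begin{equation}\label{eq:objective}
\tfrac12\norm{S(f)-\hu}_{L^2}^2+\tfrac w2\norm{\nabla f}_{L^2}^2 .
\end{equation}

BiLO represents the state as $\cU(x,t,f(x))$. For the heat equation on $[0,1]$, the form used in \cite{bilo} is $\cU(x,t,z)=z+x(1-x)t\,\mathcal N(x,t,z)$ with a network $\mathcal N$. We allow any $\cU$ with the same boundary values, that is, $\cU=z$ for $t=0$ and for $x\in\partial\Omega$. The lower level requires the residual and its $z$-derivative to vanish at $z=f(x)$. The spatial derivatives of $f$ are held fixed in the $z$-derivative, which is therefore the derivative along constant shifts $f+\theta$. For smooth $f$, the two conditions read as follows.
\begin{itemize}
\item \textbf{Condition 1:} $\cU(x,t,f(x))=u_f(x,t)$.
\item \textbf{Condition 2:} $p(x,t)=\cU_z(x,t,f(x))$ solves
\begin{equation}\label{eq:sens}
p_t=\Delta p+F_u(x,t,u_f)\,p,\qquad p=1\ \text{ for $t=0$ and for $x\in\partial\Omega$}.
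\end{equation}
\end{itemize}
Both hold, for instance, for $\cU=u_f+(z-f)p$. Put $s_f=p(\cdot,T)$, which is positive by the maximum principle. The upper level differentiates the data loss with $\cU$ frozen. In a direction $h$ this gives
\[
\frac{d}{d\theta}\Big|_{\theta=0}\,\frac12\int_\Omega\big(\cU(x,T,f+\theta h)-\hu\big)^2dx
=\int_\Omega s_f\,\big(S(f)-\hu\big)\,h\,dx .
\]
Thus every exact local operator produces the same direction, the pointwise product $s_f\,(S(f)-\hu)$.

\subsection{Algorithm and Theoretical Analysis}

\paragraph{Algorithm}
Let $\Lambda=-\Delta$ with Dirichlet conditions. We study Algorithm~\ref{alg}, which is BiLO with an exact lower level and with upper-level steps taken in function space. The penalty is treated implicitly because $\Lambda$ is unbounded. Replacing $s_f$ by $1$ and taking $w=0$ gives the nonlinear Van Cittert iteration. Theorems~\ref{thm:conv}, \ref{thm:penalty} and~\ref{thm:div} hold, with the same proofs, when $s_f$ is replaced by $1$.

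\begin{algorithm}
\caption{BiLO for an initial condition, with exact lower level}
\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input:} data $\hu$, initial guess $f^{(0)}$, learning rate $\alpha>0$, weight $w\ge0$.
\STATE \textbf{Lower level:} compute $S(f^{(n)})$ and $s_{f^{(n)}}$ from \eqref{eq:pde} and \eqref{eq:sens}.
\STATE \textbf{Upper level:} set
\begin{equation}\label{eq:iter}
f^{(n+1)}=(I+\alpha w\Lambda)^{-1}\Big(f^{(n)}-\alpha\,s_{f^{(n)}}\big(S(f^{(n)})-\hu\big)\Big)
\end{equation}
and return to step 2.
\end{algorithmic}
\end{algorithm}

\paragraph{Theoretical Analysis}
In one dimension we rescale to $\Omega=(0,\pi)$ and work in the space $X$ of functions $h=\sum_{k\ge1}h_k\sin kx$ with
\[
\norm{h}:=\sum_k|h_k|<\infty .
\]
It contains $H^1_0$, and convergence in $X$ implies uniform convergence. The noise level $\delta$ is a bound for $\norm{\hu-S(f^*)}$. We obtain four results.
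\begin{itemize}
\item Convergence (Theorem~\ref{thm:conv}, \ref{ap:conv}). Let $d=1$, $f^*\in X$ and $w=0$, and let $\alpha$ and $\norm{f^{(0)}-f^*}$ be small. With exact data, the iterates converge to $f^*$ along a path of finite length. With noisy data, the discrepancy principle stops after $O(1/\delta)$ steps and the output converges as $\delta\to0$.
\item Error rate (Theorem~\ref{thm:penalty}, \ref{ap:conv}). If $\sum_k k^r|f_k^*|<\infty$ with $0<r\le2$, and $w=\delta$, then the error is $O(|\log\delta|^{-r/2})$ for all $n\ge1/(\alpha\delta)$.
\item Lower bounds (Theorem~\ref{thm:lower}, \ref{ap:lower}). No method has a better worst-case rate. Exact gradient descent can need order $\eta^{-2}$ steps to reach misfit $\eta$, compared with $O(\eta^{-1})$ for BiLO.
\item Divergence (Theorem~\ref{thm:div}, \ref{ap:div}). If $d\ge2$, there is a linear $F$ for which \eqref{eq:iter} diverges exponentially from generic initial guesses, for every $\alpha$ and all sufficiently small $w\ge0$.
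\end{itemize}

Noise of size $\delta_0$ in $L^2$ is also covered. By Duhamel's formula, the coefficients of $S(f^*)$ are $O(k^{-2})$. Truncating the data to $\lceil\delta_0^{-2/3}\rceil$ modes therefore gives $\delta=O(\delta_0^{2/3})$, which does not change the logarithmic rate.

The convergence proof has three parts. First, with $D=e^{-T\Lambda}$, we factor the nonlinear forward map exactly:
\begin{equation}\label{eq:normal}
S(f)-S(f^*)=W\,D\,g,\qquad g=V^{-1}(f-f^*),
\end{equation}
where $V$ and $W$ are invertible and Lipschitz in $f$. In the variable $g$, the nonlinear terms of the iteration are small compared with the misfit, however small the misfit is compared with $f-f^*$. Second, Sturm's theorem shows that $h\mapsto s_{f^*}S'(f^*)h$ has only positive eigenvalues. Third, we turn this spectral information into a norm of $g$ that decreases at each step by a multiple of the misfit. This step needs care, because the operator is not self-adjoint and its eigenvalues accumulate at zero.

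\subsection{Difference between BiLO and the Adjoint Method}

The true gradient of the data loss is $S'(f)^*(S(f)-\hu)$. The operator $S'(f)^*$ is compact, while multiplication by $s_f$ is invertible, so the two never agree. The consistency theorem of \cite{bilo} thus does not extend to the auxiliary variable. The adjoint method smooths the error twice, once in the forward solve and once in the adjoint solve. BiLO smooths it once, which explains its speed. The price is that $S'(f)^*S'(f)$ is always nonnegative, whereas the sign of the spectrum of $s_fS'(f)$ depends on the equation.

\section{Examples}
\label{s:examples}

\subsection{Heat Equation}
For $F=0$ we have $s_f=1$. For $w>0$ and $\alpha\le1$, the iterates converge to $(D+w\Lambda)^{-1}\hu$. This is the modified quasi-boundary value solution of \cite{denche}, and it differs from the minimizer $(D^2+w\Lambda)^{-1}D\hu$ of \eqref{eq:objective}. The hat function used as ground truth in \cite{bilo} has coefficients $O(k^{-2})$, so Theorem~\ref{thm:penalty} gives the error $O(|\log\delta|^{-1/2})$.

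\subsection{Fisher--KPP Equation}
For $F=\rho u(1-u)$ on an interval, Theorems~\ref{thm:conv} and~\ref{thm:penalty} apply to every nonnegative $f^*\in X$ and all $\rho,T>0$. The tangential cone condition would require, for some $\eta<1$ and all $f$ near $f^*$,
\begin{equation}\label{eq:tcc}
\norm{S(f)-S(f^*)-S'(f^*)(f-f^*)}_{L^2}\le\eta\,\norm{S(f)-S(f^*)}_{L^2}.
\end{equation}
Proposition~\ref{prop:tcc} shows that this fails at every such $f^*$. A suitable perturbation of frequency $k$ has a linear response of order $e^{-Tk^2}$ and a quadratic response of order at least $k^{-2}$.

\subsection{Rotating Absorber in 2D}
Suppose absorption is strong everywhere except in two small disks, which trade places during $[0,T]$ without touching. An error in $f$ in one disk produces a misfit in the other. BiLO changes $f$ where it sees the misfit, so an error with opposite signs in the two disks is amplified. Theorem~\ref{thm:div} makes this rigorous. On an interval, two regions cannot trade places without meeting.

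\section{Conclusion}
\label{s:conclusion}
The auxiliary variable turns BiLO into a method different from gradient descent. For initial conditions of semilinear heat equations, this method is locally convergent for all reaction terms if and only if the dimension is one. There it attains the optimal rate, and in the worst case it reduces the misfit faster than exact gradient descent. Our analysis assumes that the whole final state is observed. It does not cover a network parametrization of $f$, the Adam optimizer, or simultaneous training of the two levels. We also do not know whether convergence on an interval is global.

\appendix

\section{Theoretical Analysis in One Dimension}

\paragraph{Setup}
We identify a function on $(0,\pi)$ with its sine coefficients, so $X=\ell^1$, with unit vectors $e_k$. The $\ell^2$ norm $\norm{\cdot}_2$ is a constant multiple of the $L^2$ norm. We have $\Lambda=\operatorname{diag}(k^2)$ and $D=\operatorname{diag}(d_k)$, where $d_k=e^{-Tk^2}$ and $d_{k+1}/d_k\to0$. The norm of a matrix is its operator norm on $\ell^1$, which is the supremum of its absolute column sums. The constants $c,C>0$ may change from line to line and depend only on $F$, $T$ and $f^*$.

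Let $\cK$ be the set of bounded matrices whose columns tend to zero in norm. It is the closure of the matrices with finitely many nonzero entries, and it is stable under left multiplication by bounded matrices. We write $A\equiv A'$ if $A-A'\in\cK$. For $\sigma=\sum_{j\in\mathbb Z}\sigma_je^{ijx}$ with real summable coefficients, let $\cT(\sigma)=(\sigma_{j-k})_{j,k\ge1}$. Then
\begin{equation}\label{eq:symbol}
A\equiv\cT(\sigma),\quad A'\equiv\cT(\sigma')\quad\Longrightarrow\quad AA'\equiv\cT(\sigma\sigma').
\end{equation}
This is clear for trigonometric polynomials and finitely supported differences, and follows in general by density.

We extend $\sigma\in H^1(0,\pi)$ to an even $2\pi$-periodic function, so that $\sum|\sigma_j|\le C\norm{\sigma}_{H^1}$. Multiplication by $\sigma$ on $X$ has the matrix $M_\sigma=(\sigma_{j-k}-\sigma_{j+k})$. Hence $\norm{M_\sigma}\le C\norm{\sigma}_{H^1}$ and $M_\sigma\equiv\cT(\sigma)$.

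Fix $M\ge1$ with $|F_u|\le M$. For a measurable potential $q(x,t)$ with $|q|\le M$, let $J_q$ map $v(\cdot,0)$ to $v(\cdot,T)$, where
\begin{equation}\label{eq:lin}
v_t=v_{xx}+qv,\qquad v(0,t)=v(\pi,t)=0.
\end{equation}
The difference $u_f-u_{f'}$ solves \eqref{eq:lin} with the potential
\[
q[f,f']=\int_0^1F_u\big(x,t,\theta u_f+(1-\theta)u_{f'}\big)\,d\theta .
\]
Therefore
\begin{equation}\label{eq:secant}
S(f)-S(f')=J_{q[f,f']}(f-f').
\end{equation}
Solutions of \eqref{eq:lin} grow by at most $e^{MT}$ in $L^2$ and in $L^\infty$. Since $F_{uu}$ is bounded, $q[f,f']$ is Lipschitz in each argument, from $L^2$ to $L^\infty(0,T;L^2)$ and from $X$ to $L^\infty$.

The solution of \eqref{eq:sens} satisfies $e^{-MT}\le p\le e^{MT}$, and by Gronwall's inequality it is Lipschitz in $q=q[f,f]$ in the supremum norm. Moreover $s_f-1=\int_0^Te^{-(T-t)\Lambda}(qp)\,dt$. This integral is linear in $qp$, and its $k$-th coefficient is at most $2k^{-2}\norm{qp}_{L^\infty}$. It follows that $f\mapsto s_f$ is bounded and Lipschitz from $X$ to $H^1$, with $s_f\ge e^{-MT}$.

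\subsection{Factorization of the Propagator}

\begin{lemma}[Factorization]\label{lem:factor}
For $|q|\le M$ there are matrices $V=V_q$ and $W=W_q$ such that $J_q=WDV^{-1}$ and:
\begin{enumerate}
\item[(i)] $V^{\pm1}$ and $W^{\pm1}$ are uniformly bounded on $\ell^1$ and on $\ell^2$. In both operator norms they are Lipschitz functions of $q\in L^\infty(0,T;L^2)$.
\item[(ii)] $V-I$ is strictly upper triangular, $\norm{V-I}\le1/8$, and $\norm{(\Lambda V-V\Lambda)g}\le2M\norm{\Lambda^{1/2}g}$.
\item[(iii)] $V^{\pm1}\equiv I$, and $W\equiv\gamma I$ for some $\gamma>0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $Q_{jk}(t)=\frac2\pi\int_0^\pi q\sin jx\sin kx\,dx$, so that $|Q_{jk}|\le M$ and \eqref{eq:lin} reads $v'=(Q-\Lambda)v$. We transform this system to block diagonal form. Write $j\sim k$ if $j=k$ or if $j,k\le N$, and put
\[
\kappa=\sup_k\sum_{j\not\sim k}\frac1{|j^2-k^2|}.
\]
We have $\sum_{j\ne k}|j^2-k^2|^{-1}\le C\log(2k)/k$, and for $k\le N$ the sum defining $\kappa$ is largest at $k=N$. So we can fix $N$, depending only on $M$, with $M\kappa\le1/16$.

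Consider matrices $R(t)$ with continuous entries and with $R_{jk}=0$ for $j\sim k$, normed by
\[
[R]=\sup_{t,j,k}|j^2-k^2|\,|R_{jk}(t)|.
\]
Their absolute row and column sums are at most $\kappa[R]$. The same bound holds for their norms on $\ell^1$ and, by Schur's test, on $\ell^2$. Let $G=Q(I+R)$, let $E$ be the block diagonal part of $G$, and put $\Gamma=G-E-RE$. Note that $\Gamma_{jk}=0$ for $j\sim k$. Define $\widetilde R_{jk}$ for $j\not\sim k$ by
\[
\widetilde R_{jk}'+(j^2-k^2)\widetilde R_{jk}=\Gamma_{jk},\qquad
\begin{cases}
\widetilde R_{jk}(0)=0 & \text{if } j>k,\\
\widetilde R_{jk}(T)=0 & \text{if } j<k.
\end{cases}
\]
Each equation is integrated in its stable direction, so $[\widetilde R]\le\sup|\Gamma_{jk}|$. On the ball $[R]\le2M$ we have $|G_{jk}|\le\frac98M$ and $|\Gamma_{jk}|\le(\frac98)^2M<2M$. On this ball $\Gamma_{jk}$ is Lipschitz in $R$ with constant $\frac94M\kappa\le\frac9{64}$, and it is linear in $Q$. Hence $R\mapsto\widetilde R$ is a contraction, and its fixed point $R$ is Lipschitz in $q$.

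The fixed point satisfies
\[
R'=(Q-\Lambda)(I+R)-(I+R)(E-\Lambda).
\]
Let $y'=(E-\Lambda)y$ with $y(0)$ finitely supported. Then $y(t)$ stays supported in a fixed finite set. The function $v=(I+R)y$ is continuous in $\ell^1$ and satisfies $v'=(Q-\Lambda)v$ in each coordinate, so it is the mild solution of \eqref{eq:lin}. We can write $y(T)=ZDy(0)$, where $Z$ is block diagonal and $Z_{kk}=\exp\int_0^TE_{kk}\,dt$ for $k>N$. Since $N$ is fixed and the entries of $E$ are bounded, $Z^{\pm1}$ are bounded and Lipschitz in $q$. Set
\[
V=I+R(0),\qquad W=(I+R(T))Z.
\]
Then $J_qV=WD$ by density, and (i) holds. The matrix $R(0)$ is strictly upper triangular. Column $k$ of $\Lambda V-V\Lambda$ has fewer than $k$ nonzero entries, each at most $2M$ in size. This gives (ii).

Column $k$ of $R(t)$ has norm $O(k^{-1}\log k)$. Thus $R(t)\in\cK$ and $E_{kk}-Q_{kk}\to0$. By the Riemann--Lebesgue lemma, $Z_{kk}\to\gamma=\exp(\frac1\pi\iint q)$. Together with $V^{-1}-I=-V^{-1}R(0)$, this gives (iii).
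\end{proof}

\subsection{Positivity of the Spectrum}

We use Sturm's theorem in the following form \cite{matano,angenent}. Let $v$ be a solution of \eqref{eq:lin} that is continuous on $[0,\pi]\times[0,T]$, with $v(\cdot,0)\ne0$. Then $v(\cdot,t)$ has finitely many zeros for $t>0$, and its number of sign changes is nonincreasing in $t\in[0,T]$.

\begin{lemma}[Positivity]\label{lem:positive}
Let $\sigma\in H^1$ be positive on $[0,\pi]$. Every nonzero eigenvalue of $A=M_\sigma J_q$ on the complexification of $X$ is real and positive.
\end{lemma}

\begin{proof}
Let $A\phi=\lambda\phi$ with $\lambda\neq0$. We may assume $\operatorname{Re}\phi\ne0$. Put $v_n=A^n\operatorname{Re}\phi=\operatorname{Re}(\lambda^n\phi)$. Multiplication by $\sigma$ preserves signs. Hence each $v_n$ with $n\ge1$ has finitely many zeros, and its number of sign changes equals some constant $m$ for $n\ge n_0$.

For $n\ge n_0$, the solution of \eqref{eq:lin} starting from $v_n$ has exactly $m$ sign changes at all times. Its sign immediately to the right of $x=0$ is locally constant in time. Indeed, choose $m+1$ points at which the solution alternates in sign. These signs persist at nearby times. No further sign change is possible, so the sign near $0$ is the sign at the leftmost point. Consequently all $v_n$ with $n\ge n_0$ have the same strict sign near $0$.

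Suppose $\lambda\notin(0,\infty)$. Then $0$ lies in the convex hull of $\{(\lambda/|\lambda|)^n:n\ge n_0\}$, because this set is either a nontrivial group of roots of unity or dense in the circle. So a finite combination of the $v_n$, $n\ge n_0$, with positive coefficients vanishes identically. This is impossible near $x=0$.
\end{proof}

\subsection{A Lyapunov Norm}

For $\alpha\le1$ the $\ell^1$ norm satisfies $\norm{(I-\alpha D)g}=\norm{g}-\alpha\norm{Dg}$. This kind of dissipation in Fourier $\ell^1$ norms is familiar from fluid equations \cite{leilin}. The next lemma extends it to operators $BD$ with $B$ far from the identity. Its first step is a Wiener--Hopf factorization, used as in the LR eigenvalue algorithm.

\begin{lemma}[Lyapunov norm]\label{lem:norm}
Let $B$ be a real invertible matrix on $\ell^1$ with $B\equiv\cT(\sigma)$, where $\sigma\in H^1$ is even and positive. Suppose that every nonzero eigenvalue of $BD$ is positive. Then there are an equivalent norm $|\cdot|_*$ and constants $c,C>0$, depending on $B$ and $T$, such that for all small $\alpha>0$ and all $\beta\ge0$,
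\begin{align}
|(I-\alpha BD)g|_*&\le|g|_*-c\alpha\norm{Dg} &&(g\in\ell^1),\label{eq:normA}\\
|(I+\beta\Lambda)g|_*&\ge|g|_*+c\beta\norm{\Lambda g}-C\beta\norm{g} &&(\Lambda g\in\ell^1).\label{eq:normB}
\end{align}
\end{lemma}

\begin{proof}
\emph{Step 1: removing the symbol.}
Since $\log\sigma\in H^1$, we have $\sigma=ab\bar b$ with a constant $a>0$ and $b=\exp\sum_{j\ge1}(\log\sigma)_je^{ijx}$. The matrices $L=\cT(b)$ and $U=\cT(\bar b)$ are lower and upper triangular with unit diagonal. Their inverses are $\cT(1/b)$ and $\cT(1/\bar b)$. Define, entrywise,
\[
\widetilde L=DLD^{-1},\qquad \widetilde U=D^{-1}UD.
\]
These conjugations multiply the off-diagonal entries in column $k$ by at most $d_{k+1}/d_k$ and $d_k/d_{k-1}$, respectively. Hence $\widetilde L^{\pm1}$ and $\widetilde U^{\pm1}$ are bounded and $\equiv I$. For $P_1=\widetilde UL^{-1}$ we get $DP_1^{-1}=\widetilde LU^{-1}D$. Therefore, by \eqref{eq:symbol},
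\[
P_1BDP_1^{-1}=B'D,\qquad B'=\widetilde UL^{-1}B\widetilde LU^{-1}\equiv aI,
\]
and $B'$ is invertible.

\emph{Step 2: separating finitely many modes.}
Split the indices into the blocks $k\le m$ and $k>m$, with $D=\operatorname{diag}(D_1,D_2)$. As $m\to\infty$, the blocks $B'_{12}$, $B'_{21}$ and $B'_{22}-aI$ tend to zero in norm. Since $B'$ is invertible, $(B'_{11})^{-1}$ exists and stays bounded. For $Y$ put $\widehat Y=D_1^{-1}YD_2$, so that $\norm{\widehat Y}\le(d_{m+1}/d_m)\norm{Y}$. For large $m$, the map
\[
Y\mapsto(B'_{11})^{-1}\big(\widehat Y(B'_{21}Y+B'_{22})-B'_{12}\big)
\]
is a contraction of the unit ball. Let $Y$ be its fixed point, and set
\[
P_2=\begin{pmatrix}I&-\widehat Y\\0&I\end{pmatrix},\qquad
H=P_2B'\begin{pmatrix}I&Y\\0&I\end{pmatrix}.
\]
Then $P_2B'DP_2^{-1}=HD$. The fixed point equation says that $H_{12}=0$. Also $H_{22}=B'_{21}Y+B'_{22}$, and we fix $m$ so large that $\norm{H_{22}-aI}\le a/2$.

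The finite matrix $A_1=H_{11}D_1$ is invertible, because $H$ is onto. If $\lambda$ is an eigenvalue of $A_1$, then $HD-\lambda$ is not onto. Since $HD$ is compact and similar to $BD$, it follows that $\lambda>0$. By Lyapunov's theorem there are a Euclidean norm $|\cdot|$ on $\mathbb R^m$ and $c_1>0$ with $|(I-\alpha A_1)y|\le(1-c_1\alpha)|y|$ for small $\alpha$. Scale this norm so that
\[
c_1|y|\ge\norm{H_{21}D_1y}+\norm{D_1y}.
\]
For $g=(y,z)$ put $|g|_0=|y|+\norm{z}$. If $\alpha a\le1$, then $\norm{(I-\alpha aD_2)z}=\norm z-\alpha a\norm{D_2z}$. Hence
\begin{equation}\label{eq:zeroA}
|(I-\alpha HD)g|_0\le|g|_0-\alpha\norm{D_1y}-\tfrac a2\alpha\norm{D_2z}\le|g|_0-c\alpha\norm{Dg}.
\end{equation}
Likewise $\norm{(I+\beta\Lambda)z}=\norm z+\beta\norm{\Lambda z}$, and $\Lambda$ is bounded on the first block, so
\begin{equation}\label{eq:zeroB}
|(I+\beta\Lambda)g|_0\ge|g|_0+\beta\norm{\Lambda g}-C\beta\norm g.
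\end{equation}

\emph{Step 3: compatibility with $\Lambda$.}
Let $P=P_2P_1$. Then $PBD=HDP$, and $DP=\widehat PD$ with $\widehat P$ bounded and invertible. Since $P_2\equiv I$, we have $P\equiv\cT(1/b)$. Write $P=P'+P''$, where $P''$ consists of the entries with $j>k+\ell$. As $\ell\to\infty$ we have $\norm{P''}\to0$, because this holds for $\cT(1/b)$ and for elements of $\cK$. Since $P''$ is lower triangular, $\norm{DP''g}\le\norm{P''}\norm{Dg}$. Therefore
\[
\norm{(P'BD-HDP')g}\le C\norm{P''}\norm{Dg},\qquad
\norm{DP'g}\ge(c-\norm{P''})\norm{Dg}.
\]
For a large fixed $\ell$, the matrix $P'$ is invertible, and \eqref{eq:zeroA} gives \eqref{eq:normA} for the norm $|g|_*=|P'g|_0$.

The entries of $\Lambda P'-P'\Lambda$ are $(j^2-k^2)P'_{jk}$. For $k<j\le k+\ell$ we have $j^2-k^2\le Ck$. For $j<k$ we have $P'_{jk}=\widehat P_{jk}e^{-T(k^2-j^2)}$, so the entry is at most $|\widehat P_{jk}|/T$ in size. Thus $\norm{(\Lambda P'-P'\Lambda)g}\le C\norm{\Lambda^{1/2}g}$. With \eqref{eq:zeroB} this gives
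\[
|(I+\beta\Lambda)g|_*\ge|g|_*+c\beta\norm{\Lambda g}-C\beta\norm{\Lambda^{1/2}g}.
\]
Now \eqref{eq:normB} follows from
\begin{equation}\label{eq:interp}
\norm{\Lambda^{1/2}g}\le\theta\norm{\Lambda g}+\theta^{-1}\norm g\qquad(\theta>0).\qedhere
\end{equation}
\end{proof}

\subsection{Convergence}
\label{ap:conv}

\paragraph{Setup}
Fix $f^*\in X$, and let $V_*$ and $W_*$ be the factors for $q[f^*,f^*]$. The matrix $B=V_*^{-1}M_{s_{f^*}}W_*$ is invertible, and $B\equiv\cT(\gamma s_{f^*})$. Moreover
\[
BD=V_*^{-1}\big(M_{s_{f^*}}J_{q[f^*,f^*]}\big)V_* .
\]
By Lemma~\ref{lem:positive}, Lemma~\ref{lem:norm} applies to $B$. We fix the resulting norm $|\cdot|_*$. Given a comparison function $f^\circ\in X$, define
\[
g(f)=V_{q[f,f^\circ]}^{-1}(f-f^\circ).
\]
By \eqref{eq:secant} and Lemma~\ref{lem:factor}, $\norm{g(f)}$ is comparable to $\norm{f-f^\circ}$, and $\norm{Dg(f)}$ is comparable to $\norm{S(f)-S(f^\circ)}$. Put
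\[
\nu=\norm{S(f^\circ)-\hu}+w\norm{\Lambda f^\circ}.
\]
When $w=0$, all terms with a factor $w$ are omitted.

\begin{lemma}[One step]\label{lem:step}
There are $\epsilon_1,\alpha_0,c_*,C_*>0$ with the following property. Suppose that $\alpha\le\alpha_0$, and that $\norm{f^\circ-f^*}$, $\norm{f-f^\circ}$ and $\nu$ are at most $\epsilon_1$. Let $f^+$ be obtained from $f$ by one step of \eqref{eq:iter}. Then $g=g(f)$ and $g^+=g(f^+)$ satisfy
\begin{equation}\label{eq:step}
|g^+|_*+\alpha w\big(c_*\norm{\Lambda g^+}-C_*\norm{g^+}\big)\le|g|_*-c_*\alpha\norm{Dg}+C_*\alpha\nu .
\end{equation}
\end{lemma}

\begin{proof}
Let $h=f-f^\circ$ and $h^+=f^+-f^\circ$. Let $V,W$ be the factors for $q[f,f^\circ]$, and let $V_+$ be the right factor for $q[f^+,f^\circ]$. By \eqref{eq:iter} and \eqref{eq:secant},
\[
(I+\alpha w\Lambda)h^+=h-\alpha M_{s_f}WDg-\alpha\xi,\qquad
\xi=s_f\big(S(f^\circ)-\hu\big)+w\Lambda f^\circ ,
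\]
and $\norm\xi\le C\nu$. In particular $\norm{h^+}\le C\epsilon_1$, and $\Lambda h^+\in X$ if $w>0$. Upper triangularity gives $\norm{\Lambda(V_+-I)\Lambda^{-1}}\le1/8$, so $\norm{\Lambda g^+}$ and $\norm{\Lambda h^+}$ are comparable. We have
\begin{align*}
h^+-h&=-\alpha\big(M_{s_f}WDg+w\Lambda V_+g^++\xi\big),\\
g^+-g&=V_+^{-1}(h^+-h)+(V_+^{-1}-V^{-1})h .
\end{align*}
By Lemma~\ref{lem:factor}(i), the last term has norm at most
\[
C\norm{h^+-h}\norm h\le C\epsilon_1\alpha\big(\norm{Dg}+w\norm{\Lambda g^+}+\nu\big).
\]
The Lipschitz bounds also give $\norm{V_+^{-1}M_{s_f}W-B}\le C\epsilon_1$. By Lemma~\ref{lem:factor}(ii), $\norm{V_+^{-1}\Lambda V_+g^+-\Lambda g^+}\le C\norm{\Lambda^{1/2}g^+}$. Altogether,
\[
(I+\alpha w\Lambda)g^+=(I-\alpha BD)g+\alpha e,
\]
where
\[
\norm e\le C\epsilon_1\big(\norm{Dg}+w\norm{\Lambda g^+}\big)+Cw\norm{\Lambda^{1/2}g^+}+C\nu .
\]
Apply \eqref{eq:normB} on the left and \eqref{eq:normA} on the right. Using \eqref{eq:interp}, and taking $\theta$ and $\epsilon_1$ small, we obtain \eqref{eq:step}.
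\end{proof}

\begin{theorem}[Convergence without penalty]\label{thm:conv}
Let $\Omega=(0,\pi)$, $f^*\in X$ and $w=0$. There are $\epsilon,\alpha_0,\tau_0,C>0$ such that the following holds for $0<\alpha\le\alpha_0$ and $\norm{f^{(0)}-f^*}\le\epsilon$.
\begin{enumerate}
\item[(i)] If $\hu=S(f^*)$, then $f^{(n)}\to f^*$ in $X$, and
\[
\sum_{n\ge0}\norm{f^{(n+1)}-f^{(n)}}+\alpha\sum_{n\ge0}\norm{S(f^{(n)})-\hu}\le C\norm{f^{(0)}-f^*}.
\]
In particular, the misfit exceeds $\eta$ for at most $C\norm{f^{(0)}-f^*}/(\alpha\eta)$ values of $n$.
\item[(ii)] Let $\norm{\hu-S(f^*)}\le\delta$ with $0<\delta\le\epsilon$, and fix $\tau\ge\tau_0$. Let $n_\delta$ be the first $n$ with $\norm{S(f^{(n)})-\hu}\le\tau\delta$. Then $n_\delta\le C\norm{f^{(0)}-f^*}/(\alpha\delta)$, and $f^{(n_\delta)}\to f^*$ in $X$ as $\delta\to0$.
\end{enumerate}
\end{theorem}

\begin{proof}
Take $f^\circ=f^*$, so that $\nu\le\delta$, and write $g^{(n)}=g(f^{(n)})$. Choose $\epsilon\le\epsilon_1$ so small that $|g(f)|_*\le|g^{(0)}|_*$ implies $\norm{f-f^*}\le\epsilon_1$.

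(i) By induction, Lemma~\ref{lem:step} applies at every step, and
\[
|g^{(n+1)}|_*\le|g^{(n)}|_*-c_*\alpha\norm{Dg^{(n)}}.
\]
Summing over $n$ bounds the sum of the misfits, and by \eqref{eq:iter} also the sum of the increments. So $f^{(n)}$ has a limit $f$ with $S(f)=S(f^*)$. Then $Dg(f)=0$, and hence $f=f^*$.

(ii) For $n<n_\delta$ we have $\norm{Dg^{(n)}}\ge c(\tau-1)\delta$. If $\tau_0$ is large, induction with Lemma~\ref{lem:step} gives $|g^{(n+1)}|_*\le|g^{(n)}|_*-\alpha\delta$ for these $n$. This bounds $n_\delta$.

Given $\eta>0$, let $m$ be the first index at which the iteration with exact data has $|g^{(m)}|_*<\eta$. Its earlier misfits are nonzero, since $S$ is injective. The first $m$ iterates depend continuously on $\hu$. For small $\delta$, the noisy iteration therefore has $n_\delta\ge m$ and $|g^{(m)}|_*<\eta$. By monotonicity, $|g^{(n_\delta)}|_*<\eta$.
\end{proof}

\begin{theorem}[Error bound with penalty]\label{thm:penalty}
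Let $\Omega=(0,\pi)$ and $f^*\in X$. There are $\epsilon,\alpha_0,w_0,c,C>0$ with the following property. Suppose $0<\alpha\le\alpha_0$, $0<w\le w_0$, $\norm{f^{(0)}-f^*}\le\epsilon$ and $\norm{\hu-S(f^*)}\le\delta\le w$. Put
\[
\mu=w|\log w|,\qquad b(w)=\sum_k\min\Big(1,\frac{k^2}{|\log w|}\Big)|f_k^*| .
\]
Then for all $n$,
\begin{equation}\label{eq:rate}
\norm{f^{(n)}-f^*}\le C\Big((1+c\alpha\mu)^{-n}\norm{f^{(0)}-f^*}+b(w)+\frac\delta\mu\Big).
\end{equation}
We always have $b(w)\to0$ as $w\to0$. If $\sum k^r|f_k^*|<\infty$ with $0<r\le2$, and $w=\delta$, then $\norm{f^{(n)}-f^*}=O(|\log\delta|^{-r/2})$ uniformly in $n\ge1/(\alpha\delta)$.
\end{theorem}

\begin{proof}
Dominated convergence gives $b(w)\to0$. We first construct a sine polynomial $f^\circ$ whose final state is very close to that of $f^*$. Let $K=\lceil(|\log w|/T)^{1/2}\rceil$, so that $d_K\le w$. Let $\Pi$ be the projection onto the first $K$ modes, and put $y=(I-\Pi)f^*$. Then
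\[
\norm y\le Cb(w),\qquad \norm{\Lambda\Pi f^*}\le C|\log w|\,b(w).
\]
Write $V(h)=V_{q[f^*+h,f^*]}$. Since $\norm{I-V(h)^{-1}}\le1/7$, the map
\[
h\mapsto-y+\Pi\big(I-V(h)^{-1}\big)h
\]
preserves the ball $\norm h\le2\norm y$. Its Lipschitz constant there is at most $\frac17+C\norm y$, which is less than $1$ for small $w$. Let $h$ be the fixed point, and set $f^\circ=f^*+h$. Then $f^\circ=\Pi f^*+\Pi h$ and $\Pi V(h)^{-1}h=0$. Hence
\[
\norm{f^\circ-f^*}\le Cb(w),\qquad \norm{\Lambda f^\circ}\le C|\log w|\,b(w),
\]
and, by Lemma~\ref{lem:factor}, $\norm{S(f^\circ)-S(f^*)}\le Cd_K\norm h\le Cw\,b(w)$. Therefore $\nu\le\delta+C\mu\,b(w)$.

Next, $d_k+wk^2\ge c\mu$ for all $k$. Indeed, if $2Tk^2\le|\log w|$ then $d_k\ge\sqrt w\ge\mu$, and otherwise $wk^2\ge\mu/(2T)$. Put
\[
E_n=|g^{(n)}|_*-c_*\alpha\norm{Dg^{(n)}},\qquad g^{(n)}=g(f^{(n)}).
\]
For small $\alpha_0$, the quantity $E_n$ is comparable to $\norm{f^{(n)}-f^\circ}$. Inequality \eqref{eq:step} reads
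\[
E_{n+1}+\alpha\big(c_*\norm{(D+w\Lambda)g^{(n+1)}}-C_*w\norm{g^{(n+1)}}\big)\le E_n+C_*\alpha\nu .
\]
Since $w/\mu\to0$, for small $w_0$ this implies $(1+c\alpha\mu)E_{n+1}\le E_n+C_*\alpha\nu$. Thus, as long as Lemma~\ref{lem:step} applies,
\[
E_n\le(1+c\alpha\mu)^{-n}E_0+C\nu/\mu .
\]
Here $E_0\le C(\epsilon+b(w))$ and $\nu/\mu\le|\log w|^{-1}+Cb(w)$. For small $\epsilon$ and $w_0$, the hypotheses of the lemma therefore hold at every step, by induction. This proves \eqref{eq:rate}.

For the last assertion, use $\min(1,t)\le t^{r/2}$ to bound $b(\delta)$. For $n\ge1/(\alpha\delta)$, the first term in \eqref{eq:rate} is bounded by a positive power of $\delta$.
\end{proof}

The proof of Theorem~\ref{thm:penalty} allows $\hu$ to change from step to step within distance $\delta$ of $S(f^*)$. It therefore also covers errors of that size in the state computed by the lower level.

\section{Comparison with the Adjoint Method}
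\label{ap:lower}

\begin{theorem}[Lower bounds]\label{thm:lower}
Let $\Omega=(0,\pi)$ and $f^*\in X$. There are $c,c'>0$ such that the following holds for all sufficiently small $\epsilon,\alpha>0$.
\begin{enumerate}
\item[(i)] Let $0<r\le2$. For all small $\delta$ there is $f$ with $\sum k^r|f_k-f_k^*|\le\epsilon$ and
\[
\norm{S(f)-S(f^*)}\le\delta,\qquad \norm{f-f^*}\ge c\epsilon|\log\delta|^{-r/2}.
\]
\item[(ii)] For every $k$ there is $f^{(0)}$ with $\norm{f^{(0)}-f^*}\le\epsilon$ such that exact gradient descent,
\[
f^{(n+1)}=f^{(n)}-\alpha S'(f^{(n)})^*\big(S(f^{(n)})-S(f^*)\big),
\]
satisfies $\norm{S(f^{(n)})-S(f^*)}_2>\eta_k:=c\epsilon d_k$ for all $n\le c'\epsilon^2/(\alpha\eta_k^2)$.
\end{enumerate}
\end{theorem}

By Theorem~\ref{thm:conv}, BiLO reaches misfit $\eta_k$ from the same initial guess within $C\epsilon/(\alpha\eta_k)$ steps.

\begin{proof}
Take $f^\circ=f^*$. For small $\theta>0$, uniformly in $k$, the map $h\mapsto\theta V_{q[f^*+h,f^*]}e_k$ is a contraction of the ball $\norm h\le2\theta$. Its fixed point gives $f=f^*+h$ with $g(f)=\theta e_k$. By Lemma~\ref{lem:factor}, $h_k=\theta$, $h_j=0$ for $j>k$, and $\norm{S(f)-S(f^*)}\le C\theta d_k$.

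For (i), take $k=\lceil(|\log\delta|/T)^{1/2}\rceil$ and $\theta=\epsilon k^{-r}/2$.

For (ii), take $\theta=\epsilon/2$ and $f^{(0)}=f$. By \eqref{eq:secant} and Lemma~\ref{lem:factor}(i), $S$ is differentiable on $L^2$, and $S'(f)=J_{q[f,f]}$ is bounded and Lipschitz. So $\mathcal L(f)=\frac12\norm{S(f)-S(f^*)}_2^2$ has a Lipschitz gradient on the ball $\norm{f-f^*}_2\le2$. For small $\alpha$, a step that starts in the concentric unit ball decreases $\mathcal L$ by at least $\norm{f^{(n+1)}-f^{(n)}}_2^2/(2\alpha)$. As long as the earlier iterates lie in the unit ball, the Cauchy--Schwarz inequality gives
\[
\norm{f^{(n)}-f^{(0)}}_2\le\big(2n\alpha\,\mathcal L(f^{(0)})\big)^{1/2}\le C\theta\,(n\alpha d_k^2)^{1/2}.
\]
Let $n\alpha d_k^2\le c_0$ with a small constant $c_0$. By induction, the iterates then stay in the unit ball. The map $g$ is Lipschitz in $\ell^2$ on that ball, so the $k$-th coefficient of $g(f^{(n)})$ is at least $\theta/2$. By Lemma~\ref{lem:factor}(i), the misfit is at least a constant times $\norm{Dg(f^{(n)})}_2\ge\theta d_k/2$.
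\end{proof}

\begin{proposition}[Failure of the tangential cone condition]\label{prop:tcc}
Let $\Omega=(0,\pi)$ and $f^*\in X$. Suppose $F=\rho u(1-u)$, with $\rho>0$, for $u$ in a neighborhood of the range of $u_{f^*}$. Then for every $\eta<1$, inequality \eqref{eq:tcc} fails in every neighborhood of $f^*$ in $X$.
\end{proposition}

\begin{proof}
Fix a small $\epsilon>0$ and put $h=\epsilon V_*e_k$. Then $\norm{S'(f^*)h}_2\le C\epsilon d_k$, and $\norm{h-\epsilon e_k}\to0$ as $k\to\infty$. Let $v_\pm=u_{f^*\pm h}-u_{f^*}$ and $y=-(v_++v_-)$. Then
\[
y_t=y_{xx}+q[f^*,f^*]\,y+\rho(v_+^2+v_-^2),\qquad y(\cdot,0)=0,
\]
so $y\ge0$. By Duhamel's formula, $v_+=\epsilon e^{-k^2t}\sin kx+o(1)$ uniformly for $t\le k^{-2}$. Testing the equation for $y$ with $\sin x$ gives, for large $k$,
\[
\int_0^\pi y(x,T)\sin x\,dx\ge\rho\,e^{-(1+M)T}\int_0^{k^{-2}}\!\!\int_0^\pi v_+^2\sin x\,dx\,dt\ge c\epsilon^2k^{-2}.
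\]
But \eqref{eq:tcc} would give $\norm{v_\pm(\cdot,T)}_2\le C\epsilon d_k/(1-\eta)$, a contradiction for large $k$.
\end{proof}

\section{Divergence in Higher Dimensions}
\label{ap:div}

We use two classical results. By the Krein--Rutman theorem, if a compact positivity-preserving operator on $L^2$ has positive spectral radius, then the spectral radius is an eigenvalue. By Lidskii's theorem \cite{simon}, the trace of a trace class operator is the sum of its eigenvalues, counted with algebraic multiplicity.

\begin{theorem}[Divergence]\label{thm:div}
Let $\Omega\subset\mathbb R^d$ be a smooth bounded domain with $d\ge2$, and let $T>0$. There is a smooth $q(x,t)\le0$ such that the following holds for $F=qu$. For every $\alpha>0$ there is $w_1>0$ such that, for $0\le w\le w_1$ and any $\hu\in L^2$, the iterates \eqref{eq:iter} grow exponentially in $L^2$ for all $f^{(0)}$ outside a proper closed affine subspace of $L^2$.
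\end{theorem}

Since $C_c^\infty(\Omega)$ is dense in $L^2$, the divergent initial guesses include arbitrarily small smooth perturbations of $f^*$. The objective \eqref{eq:objective} in this example is a convex quadratic.

\begin{proof}
Translate $\Omega$ so that it contains the ball of radius $4r$ about the origin. Put
\[
\gamma(t)=2r\big(\cos(\pi t/T),\sin(\pi t/T),0,\dots,0\big),
\]
and let $B_\pm(t)$ be the closed balls of radius $r$ about $\pm\gamma(t)$. They are disjoint at each time, and $B_\pm(T)=B_\mp(0)$. Choose a smooth $\chi(x,t)\ge0$ that vanishes exactly when $x\in B_+(t)\cup B_-(t)$. Let $q=-m\chi$, where $m$ will be large.

The map $S=J$ is linear, and $s=s_f$ does not depend on $f$. The maximum principle gives $J1\le s\le1$. Let $Ah=s\,Jh$. By the Feynman--Kac formula, the propagator from time $t_0$ to time $t_1$ maps $h$ to
\[
x\mapsto\mathbb E_x\Big[h(\omega_{t_1-t_0})\exp\Big(-m\int_0^{t_1-t_0}\chi(\omega_t,t_1-t)\,dt\Big);\ \omega\text{ stays in }\Omega\Big],
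\]
where $\omega$ is Brownian motion with generator $\Delta$. Paths that stay in one of the two moving balls have weight $1$. The weight of every other path decreases to $0$ as $m\to\infty$.

\emph{Step 1: the spectral radius stays positive.}
Let $E$ be the union of the closed balls of radius $r/2$ about $\pm\gamma(T)$. For $x$ in one of them, consider the curve
\[
t\mapsto\pm\gamma(T-t)+(1-t/T)\big(x\mp\gamma(T)\big).
\]
A path that stays within $r/2$ of this curve remains in a moving ball and ends in $E$. These curves have uniformly bounded speed. By the Cameron--Martin formula, the probability of this event is at least some $p_0>0$, independent of $x$ and $m$. Hence $J1_E\ge p_01_E$ and $s\ge p_0$ on $E$, so that $A1_E\ge p_0^21_E$. The operator $A$ is compact and preserves positivity, and its spectral radius is at least $p_0^2$. It therefore has an eigenvalue $\lambda_0\ge p_0^2$.

\emph{Step 2: the trace tends to zero.}
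Let $K_1$ and $K_2$ be the kernels of the propagators over $[0,T/2]$ and $[T/2,T]$. They are nonnegative, bounded by $(2\pi T)^{-d/2}$, and decreasing in $m$. As a product of two Hilbert--Schmidt operators, $A$ is of trace class, and
\[
\operatorname{tr}A=\iint s(x)\,K_2(x,y)\,K_1(y,x)\,dy\,dx .
\]
As $m\to\infty$, the limit of $K_1(y,x)$ vanishes almost everywhere outside the set where $x\in B_\pm(0)$ and $y\in B_\pm(T/2)$, with the same sign. The limit of $K_2(x,y)$ vanishes almost everywhere outside the set where $y\in B_\pm(T/2)$ and $x\in B_\pm(T)=B_\mp(0)$. These two sets are disjoint. By dominated convergence, $\operatorname{tr}A\to0$.

Fix $m$ with $\operatorname{tr}A<p_0^2\le\lambda_0$. By Lidskii's theorem, $A$ has an eigenvalue $\lambda$ with $\operatorname{Re}\lambda<0$. For every $\alpha>0$, the number $\zeta_0=1-\alpha\lambda$ satisfies $|\zeta_0|>1$.

\emph{Step 3: a small penalty does not restore stability.}
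Let $G_w=(I+\alpha w\Lambda)^{-1}$. This operator is self-adjoint with spectrum in $[0,1]$, and $G_w\to I$ strongly as $w\to0$. The iteration \eqref{eq:iter} is affine, with linear part $N_w=G_w(I-\alpha A)$. For $|\zeta|>1$,
\[
\zeta-N_w=(\zeta-G_w)H_w(\zeta),\qquad H_w(\zeta)=I+\alpha(\zeta-G_w)^{-1}G_wA .
\]
Choose a closed disk about $\zeta_0$, contained in $\{|\zeta|>1\}$, in which $H_0$ is singular only at $\zeta_0$. Since $A$ is compact, $H_w\to H_0$ in norm, uniformly on the disk. Suppose $H_w$ were invertible on the whole disk for a sequence $w\to0$. The inverses are uniformly bounded on the boundary circle, and hence at $\zeta_0$ by the maximum modulus principle. Then $H_0(\zeta_0)$ would be invertible, which is false.

So for all small $w\ge0$ there is $\zeta$ with $|\zeta|>1$ such that $H_w(\zeta)$ is singular. By the Fredholm alternative, there is a nonzero bounded complex functional $\psi$ with $\psi\circ N_w=\zeta\psi$. Since $\zeta\neq1$, there is a constant $z_0$, depending on $\hu$, such that
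\[
\psi(f^{(n)})-z_0=\zeta^n\big(\psi(f^{(0)})-z_0\big).
\]
The iterates grow exponentially unless $\psi(f^{(0)})=z_0$.
\end{proof}

\end{document}
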